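# MultiZenoTravel: Exact Pareto Fronts with Pseudo-Polynomial Delay for Symmetric Metric Instances, and Hardness without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MultiZenoTravel benchmark, $p$ planes carry $t$ passengers between two cities through $n$ central cities, minimizing makespan and landing cost. For symmetric cliques obeying the triangular inequality, Quemy, Schoenauer and Dreo gave a necessary condition for Pareto optimality and a solver that enumerates exponentially many candidates.

First, under symmetry and a weaker triangular inequality, we characterize exactly which bounds on the makespan and on the landings can be met. Second, for such instances with integer data and durations at most $\Delta$, we compute each point of the Pareto front with a number of operations polynomial in $n$, $\Delta$ and $\log t$. We also give a fully polynomial approximation scheme for them. Third, on arbitrary graphs, we give an approximation scheme for fixed $p$, and an exact solver that is polylogarithmic in $t$ per point when the network and $p$ are fixed. Finally, we show that without symmetry it is NP-hard to approximate the front within any factor below $9/8$, even on metric cliques with integer durations at most $6$.

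## 1 Introduction

A planning problem with conflicting objectives has no single best answer. What a planner should return is the Pareto front, the set of objective vectors that no plan dominates. To measure the quality of a planner, one therefore needs instances whose true front is known.

Such a benchmark is limited by the exact solver that comes with it. If that solver takes exponential time, reference fronts are available only for small instances. This paper studies how far this limit can be removed for MultiZenoTravel.

### 1.1 Previous Works

The problem was introduced in [SSV06] and turned into a tunable benchmark in [KSV+13]. In its symmetric version, each central city $i$ lies at the same flying time $d_i$ from the origin and from the destination. Quemy and Schoenauer [QS15] gave an exact solver for the case where flights between central cities are slow, that is, $d_{ij}>d_i+d_j$.

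The closest work is that of Quemy, Schoenauer and Dreo [QSD23]. Their main proposition states that, in a symmetric clique obeying the triangular inequality, a Pareto-optimal plan makes exactly $2t-p$ central landings. Their solver runs through at least
$$\binom{n+2t-p-1}{n-1}$$
choices of landings. This number is exponential when $n$ and $t$ grow together, and has order $t^{n-1}$ for fixed $n$. They also propose extensions to non-symmetric cliques and to general graphs. We know of no later improvement.

Helmert [Hel01] studied the complexity of transportation domains. Gørtz, Nagarajan and Ravi [GNR11] approximated the makespan of dial-a-ride problems with transfers. Both allow many origins and destinations, whereas here all passengers make the same journey.

### 1.2 Our Contribution

Our first contribution replaces the necessary condition of [QSD23] by a necessary and sufficient one (Proposition I). It holds under Assumption (S): the instance is symmetric, and $d_{ij}\ge|d_i-d_j|$ on every central edge. This covers the settings of both [QS15] and [QSD23]. All synchronization between planes then reduces to one parity condition.

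Our second contribution is a set of algorithms and lower bounds, for integer data. Below, $\Delta$ is the largest duration and $L$ is the input length, with all numbers in binary. A *query* asks for a cheapest plan meeting a given deadline. Each point of the front takes $O(\log(2nt\Delta))$ queries.

| Instances | Result | Proposition |
|---|---|---|
| (S) | a query in $O(n+\Delta^{10}+\Delta^6\log t)$ arithmetic operations | V |
| (S) | a query in time $2^{2^{O(n^2)}}L^{O(1)}$ | V |
| (S) | a $(1+\varepsilon)$-approximate front in time polynomial in $L$ and $1/\varepsilon$ | VII |
| (S), $p=1$, unbounded $n$ and $\Delta$ | queries are NP-hard | VI |
| metric cliques, $\Delta\le6$, unbounded $p$ | approximation below $9/8$ is NP-hard | II |
| any network, fixed $p$ | a polynomial-time approximation scheme | VII |
| any fixed network, fixed $p$ | a query in $O(\log 2t)$ arithmetic operations | V |

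We use the flight patterns of [QSD23] but none of its results, for two reasons. Its pairing argument moves a landing to a nearer city, which may be more expensive, so a different argument is needed. Also, its description of optimal non-symmetric plans has a counterexample (Section 2.3). Tools from other areas are credited where they are used.

### 1.3 Outline

Section 2 studies the symmetric, non-symmetric and general problems. Section 3 gives the exact algorithms, and Section 4 the approximation schemes.

## 2 MultiZenoTravel Problems

### 2.1 Instances

An instance consists of:

- a connected undirected graph on two *terminals* $I,G$ and $n$ *central cities* $1,\dots,n$, with no edge $IG$;
- a positive duration for each edge;
- a landing cost $c_i>0$ for each central city;
- $p\ge1$ planes and $t\ge p$ passengers, all initially in $I$.

The first three items form the *network*. A flight is *loaded* if it carries one passenger and *empty* if it carries none. Boarding is instantaneous. Planes and passengers may wait in any city, and passengers may change planes.

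A *plan* is a finite schedule of flights that brings all passengers to $G$. Its *makespan* is the time of its last landing. Its *landing vector* $\lambda\in\mathbb N^n$ counts the landings in each central city, and its *cost* is $c\cdot\lambda$. Vectors are compared coordinatewise, $|x|$ is the sum of the entries of $x$, and
$$N=2t-p.$$

**Definition** (Regular plan). A plan is *regular* if all flights leaving $I$ or entering $G$ are loaded, all flights entering $I$ or leaving $G$ are empty, and all $p$ planes end in $G$.

**Property I.** In any network, every plan can be made regular without increasing its makespan or its landing vector.

**Proof.** A *ride* is a maximal sequence of flights with the same plane and the same passenger that are consecutive for both. Consider all plans whose timed flights form a sub-multiset of the given ones, with planes and passengers reassigned freely. Choose one that minimizes, in this order, the numbers of flights, of rides and of loaded flights.

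The last flight of a plane is loaded, and no plane flies a closed walk empty, since such flights could be deleted.

A passenger's itinerary can be cut down to the part between her last departure from $I$ and her next arrival in $G$. This creates no ride. Hence no loaded flight enters $I$ or leaves $G$.

Suppose a plane leaves $I$ empty. By the above, its next ride starts in a central city, so the passenger of that ride had an earlier ride. She could instead wait in $I$ and board this plane there, which saves a ride. Similarly, suppose a plane enters $G$ empty. Its first flight is loaded, so it has a previous ride, and the latest one ends in a central city. That passenger could stay on board until $G$, which again saves a ride.

Suppose a plane ends in a central city. Its last passenger leaves that city on another plane. Giving the remaining flights of the second plane to the first merges two rides. So every plane that flies ends in $G$.

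Finally, suppose a plane never flies. Since $t\ge p$, another plane returns to $I$ and leaves again. Give its later flights to the unused plane, and delete its empty flight into $I$. This saves a flight. $\square$

In a regular plan, the loaded flights form an integer flow of value $t$ from $I$ to $G$. The empty flights form an integer flow of value $t-p$ from $G$ to $I$. Thus the flights contain $N$ simple paths between the terminals, no two of which use the same flight.

There are also exactly $N$ departures from terminals. Cutting the routes at the terminals therefore gives $N$ *patterns*, each with at least one central landing. Following [QSD23], their types are $A$ (from $I$ to $G$), $\bar A$ (from $G$ to $I$), $B$ (from $I$ to $I$) and $\bar B$ (from $G$ to $G$). We call $A$ and $\bar A$ *open*, and $B$ and $\bar B$ *closed*.

### 2.2 Symmetric MultiZenoTravel

**Assumption (S).** Each central city $i$ is joined to $I$ and to $G$ by edges of the same duration $d_i$. Each edge between central cities satisfies $d_{ij}\ge|d_i-d_j|$.

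**Definition** (Admissible allocation). An *allocation* gives each plane $a$ a nonzero vector $x_a\in\mathbb N^n$, with $\sum_a|x_a|=N$. The *load* of $a$ is $d\cdot x_a$, and the cost is $\sum_a c\cdot x_a$. Two planes $a,b$ are *linked* if $x_{ai},x_{bi}>0$ for some city $i$. The allocation is *admissible* if every connected component $Z$ of this relation satisfies
$$\sum_{a\in Z}|x_a|\equiv|Z|\pmod 2. \tag{1}$$

The main result of this section is the following.

**Proposition I.** Assume (S). A plan with makespan at most $M$ and landing vector at most $\lambda$ exists if and only if some admissible allocation has all loads at most $M/2$ and satisfies $\sum_a x_a\le\lambda$.

Moreover, every admissible allocation is realized by a plan in which each plane $a$ has landing vector $x_a$, never waits between flights, and uses no edge between central cities.

**Corollary I.** Under (S), every Pareto-optimal plan makes exactly $2t-p$ central landings. The least cost of a plan with makespan at most $2T$ equals
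$$\Phi(T)=\text{the least cost of an admissible allocation with all loads at most }T.$$

The corollary follows from the proposition because costs are positive. Since the proposition controls each city separately, it also applies to several costs at once, to the maximum risk, and to landing quotas.

To prove the proposition, we first describe how planes cooperate.

**Definition** (Team). A *team* is a rooted tree of planes in which each edge is labelled by a central city, and each plane $a$ has a vector $u_a\in\mathbb N^n$ with $|u_a|$ odd. The vector $x_a$ is obtained from $u_a$ by adding one landing in the label of each edge at $a$.

**Property II.** An allocation is admissible if and only if it arises from a partition of the planes into teams. The teams can then be chosen with at most $n+1$ planes each.

**Proof.** A team satisfies (1), since each edge contributes two landings. It also lies within one component. So an allocation made of teams is admissible.

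For the converse we use a $T$-join, as in [EJ73]. Call $a$ *even* if $|x_a|$ is even. Take a spanning forest of the bipartite graph that joins $a$ to $i$ when $x_{ai}>0$. By (1), the even planes can be paired within their trees. Let $J$ be the symmetric difference of the tree paths joining these pairs. The vertices of odd degree in $J$ are exactly the even planes.

At each city $i$, pair up the edges of $J$, and replace each pair $ai,ib$ by an edge $ab$ labelled $i$. A path or cycle of the new graph expands to a trail in the forest $J$, and such a trail repeats no vertex. Hence the new graph is a forest, and the labels within each tree are distinct. Each tree thus has at most $n$ edges.

Subtract from $x_a$ one landing for each edge at $a$. This leaves a vector $u_a\ge0$, and $|u_a|=|x_a|-\deg_J(a)$ is odd. Root each tree arbitrarily. $\square$

**Proof of Proposition I, from allocations to plans.** Split the allocation into teams. Each plane $a$ does the following, without pause.

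1. If $a$ is not a root and the edge to its parent has label $i$, it flies $I\to i\to I$ and leaves a passenger in $i$.
2. It flies $|u_a|$ open patterns $A,\bar A,\dots,A$, each through a single city, using city $i$ exactly $u_{ai}$ times. Each $A$ carries a passenger.
3. For each edge to a child, with label $j$, it flies $G\to j\to G$ and collects the passenger left by that child.

The child reaches $j$ at time $d_j$, and the parent comes to collect later than that. So no plane waits, and $a$ finishes at time $2\,d\cdot x_a$. If the teams have $E$ edges in all, the number of passengers taken from $I$ and delivered is
$$E+\sum_a\frac{|u_a|+1}{2}=E+\frac{N-2E+p}{2}=t.\qquad\square$$

**Proof of Proposition I, from plans to allocations.** Make the plan regular. Give the terminals level $0$ and city $i$ level $d_i$. By (S), each flight lasts at least the difference between the levels of its ends. Hence a pattern that lands in $i$ lasts at least $2d_i$.

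Call a central landing a *drop* if the plane arrives loaded and leaves empty, and a *pick-up* if it arrives empty and leaves loaded. Each central city has as many drops as pick-ups, because the loaded flights form a flow. Match them arbitrarily within each city.

Form a multigraph whose vertices are the $N$ patterns. Each matched pair of landings gives an edge between the patterns containing them, labelled by its city. By regularity, the vertices of odd degree are exactly the closed patterns. Repeatedly removing a path between two vertices of odd degree yields edge-disjoint paths whose ends are exactly the closed patterns, each occurring once.

We now assign one city to each pattern, and pay for it with a distinct landing of the plan in that city.

Let one of the paths have labels $i_1,\dots,i_m$, oriented so that $d_{i_1}\le d_{i_m}$. Assign $i_1$ to both of its ends. Pay with the two landings that form its first edge, and call these landings *reserved*. One end lands in $i_1$ and the other in $i_m$, so both last at least $2d_{i_1}$.

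Every open pattern has an unreserved landing. Indeed, if it has a reserved one, it is an inner vertex of a path and lies on the first two edges of that path. Its landing on the second edge is unreserved, since the paths are edge-disjoint. Assign to the pattern the city of an unreserved landing of its own, and pay with that landing.

Let $x_a$ count the cities assigned to the patterns of plane $a$. Then $\sum_a x_a\le\lambda$ and $2\,d\cdot x_a\le M$. Each plane goes from $I$ to $G$, so it has an odd number of open patterns. The closed patterns come in pairs with a common city, so each component has an even number of them. This gives (1). $\square$

**Example** (Both conditions matter). Take $d=(13,38,60,63)$, $c_i=64-d_i$, $p=2$ and $t=4$, and name the cities by their durations. An allocation costs $384$ minus its total load. The only multisets with load between $97$ and $101$ are
$$\{63,38\},\qquad\{60,38\},\qquad\{60,13,13,13\}.$$
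The first and third cost $184$ together, but violate (1). The second and third give $\Phi(101)=187$. So condition (1) changes the front.

Now violate (S) by joining $60$ and $63$ with an edge of duration $1$. One plane flies $I\to60\to63\to I$, leaves a passenger in $63$, and then crosses three times through $13$. The other crosses through $38$ and then collects that passenger. This plan has makespan $202$, cost $185$ and seven central landings. A regular plan with six central landings uses no central edge, so it costs at least $187$ for this deadline. Corollary I therefore fails without the inequality in (S).

### 2.3 Non-Symmetric Clique MultiZenoTravel

A *metric clique* is a network in which all pairs other than $\{I,G\}$ are joined and the durations are distances in a metric. Symmetry is no longer assumed.

**Example** (More than $2t-p$ landings). Let $p\ge3$ and $t=p+1$. Place the cities at $0,1,\dots,p$ on a line, with $I=0$ and $G=p$. Plane $j$ carries a passenger to $j$, returns empty to $j-1$, and carries a passenger from there to $G$. A trip from $I$ to $G$ stops in any central city. The makespan is $p+2$.

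A regular plan contains $N=p+2$ paths between the terminals, so its total flying time is at least $p(p+2)$. Thus makespan $p+2$ is optimal, and it forces each plane to fly for exactly that long. A plane with one central landing flies only for time $p$. Every fastest plan therefore has at least $2p>2t-p$ central landings.

The only exception allowed in [QSD23, Section 2.3] uses both a pattern $\bar A$ and a pattern $\bar B$. It cannot occur here, since only one flight leaves $G$.

In fact, the non-symmetric problem is hard even with very small durations.

**Proposition II.** For metric cliques with durations in $\{1,\dots,6\}$ and $t=p+1$, it is NP-hard to distinguish optimal makespan at most $8$ from optimal makespan at least $9$. This holds even with $p$ written in unary.

**Proof.** We reduce from satisfiability of a CNF formula with $\nu$ variables and $\mu$ clauses. Costs play no role.

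*Construction.* A *string with $r$ items* is a path of $2r+1$ edges with durations $2,1,2,\dots,1,2$. Its *items* are the edges of duration $1$. No two items share a vertex, and no item touches an end of the string. Each city receives a height $h$.

- The terminals have $h(I)=0$ and $h(G)=6$. Three cities $g_1,g_3,g_5$ have heights $1,3,5$.
- At height $4$ there are cities $J_0,\dots,J_\nu$. Two strings with $\mu$ items each lead from $J_{k-1}$ to $J_k$, one for each literal of variable $k$. Their items are the *upper* items.
- At height $2$, one string with $\nu\mu$ items leads from a city $E_0$ to a city $E_1$. Its items are the *lower* items, and the first $\mu$ of them represent the clauses.

Orient each item along its string. A clause item is *compatible* with the upper items on the strings of its literals. Every other lower item is compatible with all upper items.

Add six *steps* of duration $1$:
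$$Gg_5,\quad g_5J_0,\quad J_\nu g_3,\quad g_3E_0,\quad E_1g_1,\quad g_1I.$$
Finally, add *express* edges, each with duration equal to the difference of heights. They join $I$ to every central city of height at least $2$, and $G$ to every central city of height at most $4$. They also join the head of each lower item to the tail of each compatible upper item.

The *delay* of a flight from $u$ to $v$ is its duration minus $h(v)-h(u)$. It equals $0$ for upward flights, $1$ for items, and $2$ for other string edges and downward steps. It is at least $4$ for downward express flights. A route from $I$ to $G$ has flying time $6$ plus its total delay.

A *descent* is a simple path from $G$ to $I$ with no downward express flight. It can go down between two consecutive heights only by the corresponding step, which it uses only once. So it never goes up. It therefore consists of the six steps, one string per variable, and the lower string. Descents thus correspond to truth assignments, and each has delay
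$$12+\nu(3\mu+2)+(3\nu\mu+2)=2p,\qquad\text{where }p=7+\nu+3\nu\mu.$$
We use this value of $p$, and set $t=p+1$.

*A satisfying assignment gives makespan $8$.* Let $Q$ be its descent. Match the item of clause $j$ with the $j$-th item on the string of one of its true literals. Match the remaining lower and upper items of $Q$ arbitrarily.

Give one plane to each matched pair and one to each edge of $Q$ with delay $2$. This uses $p$ planes. Each plane flies its edges of $Q$ empty, in the direction of $Q$, and takes the lower item first if it has a pair. It completes its route from $I$ to $G$ by loaded upward flights. Each route lasts $8$.

Let $v$ be a central city of $Q$. The plane that leaves $v$ along $Q$ drops a passenger there at time at most $h(v)+1$. The plane that enters $v$ along $Q$ arrives at time at least $h(v)+1$ and takes her. So the schedule is feasible without waiting, and it delivers $p+1$ passengers.

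*A makespan below $9$ gives a satisfying assignment.* Make the plan regular. Delays are integers, so each plane has delay at most $2$. Hence the empty flow contains a descent $Q$. Its delay is $2p$, so each plane has delay exactly $2$, and all flights outside $Q$ go upward.

A plane that flies a clause item therefore flies exactly one other item, also in $Q$. Items are disjoint, so the plane moves upward between the two. The other item is thus an upper item, flown second. The connection cannot pass through $g_3$, which is adjacent to no item. So it is an express edge, and the two items are compatible. The assignment given by $Q$ therefore satisfies every clause.

*Passing to a clique.* Join every pair other than $\{I,G\}$ by an edge whose duration is their shortest-path distance. The optimal makespan does not change, since each new flight expands into a path. Going through a terminal bounds the distance between $u$ and $v$ by
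$$\min\bigl(h(u)+h(v),\,12-h(u)-h(v)\bigr)\le6.\qquad\square$$

### 2.4 General MultiZenoTravel

The hard instances above have barely more passengers than planes. We now show that every network becomes simpler when there are many passengers per plane.

**Definition** (Shuttle plan). Let $k=2\lceil t/p\rceil-1$. In a *shuttle plan*, all planes fly the same sequence of $k$ simple paths between the terminals. A plane takes a passenger whenever it leaves $I$ and one remains there.

**Proposition III.** In any network, let a plan have makespan $M$ and cost $C$. Then some shuttle plan with at most two distinct paths has makespan at most $(1+4p/N)M$ and cost at most $(1+4p/N)C$.

**Proof.** Make the plan regular and extract its $N$ paths. Represent each by the point (duration, cost), which does not depend on the direction of travel. The mean $m$ of these points satisfies $m\le(pM/N,\,C/N)$.

Move from $m$ to the boundary of their convex hull by decreasing the first coordinate. This gives two of the points, $u$ and $v$, and some $\theta\in[1/2,1]$ with $\theta u+(1-\theta)v\le m$. In particular, $u\le2m$.

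Let each plane use the path $u$ on $\lceil\theta k\rceil$ trips and the path $v$ on the others. Its duration and cost are bounded by
$$km+u\le(k+2)m\le(N/p+4)m.$$
Multiplying the cost by $p$ gives the claim. $\square$

There is also an exact statement. A *round trip* is a loaded simple path from $I$ to $G$ followed by an empty simple path back. A *core* is a regular plan for some number $t_0\ge p$ of passengers, together with an integer bound $M_0$ on its makespan.

**Proposition IV.** Given $p$ and a network with integer durations, one can compute a finite list of cores with the following property. For every $t\ge p$ and every feasible integer deadline $M$, some cheapest plan meeting the deadline has this form, for a core in the list:

1. all planes fly the same $(t-t_0)/p$ round trips, of total duration at most $M-M_0$;
2. the fleet then executes the core.

**Proof.** Rounding departure times down preserves feasibility, so we take them to be integers. Consider a regular plan, with any number of passengers, and an integer bound $M$ on its makespan. Its *profile* $z$ lists the numbers of loaded and of empty flights on each oriented edge. It has one more entry, the idle time, which is $pM$ minus the total flying time. Write $z_0\preceq z$ if all entries of $z-z_0$ are nonnegative multiples of $p$.

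Suppose a core has profile $z_0\preceq z$. In $(z-z_0)/p$, the loaded and empty flights form integer flows of value $(t-t_0)/p$ in opposite directions. They contain that many round trips. The idle entry is nonnegative, so these trips last at most $M-M_0$ in total. The core and $p$ copies of the trips cost no more than the original plan. It is therefore enough to find a list such that every profile $z$ satisfies $z_0\preceq z$ for some listed $z_0$.

Start with an empty list, and add an uncovered profile as long as one exists. This way of computing a finite basis goes back to [VJ85]. It stops by Dickson's lemma, which says that an infinite sequence in $\mathbb N^m$ has a term that is at most a later term. We apply the lemma within a residue class modulo $p$.

It remains to decide whether an uncovered profile exists. Simulate regular plans, one time unit at a time, by a vector addition system with states. There is one counter for the passengers waiting in each central city. The finite state stores the position, remaining flying time and loading status of each plane. It also stores $z$ modulo $p$, and $z$ truncated at the largest entry in the current list. This information determines whether $z$ is covered.

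We ask whether the system can reach an uncovered state with all planes in $G$ and all counters at zero. Reachability in such systems is decidable [May84]. When the answer is yes, enumeration finds a core to add. $\square$

## 3 Pareto Optimal Plans

From now on, durations and costs are integers, and $\Delta$ is the largest duration. Under (S), central edges can be ignored, so we take $\Delta=\max_i d_i$. Plans are returned in compressed form, with repeated trips and teams given by their multiplicities.

**Proposition V.** A cheapest plan meeting a given deadline can be found, or shown not to exist:

1. under (S), in $O(n+\Delta^{10}+\Delta^6\log t)$ arithmetic operations;
2. under (S), in time $2^{2^{O(n^2)}}L^{O(1)}$;
3. for any fixed network and fixed $p$, in $O(\log2t)$ arithmetic operations, after a precomputation independent of $t$.

In each case, the whole front can be listed, with one plan per point, using $O(\log(2nt\Delta))$ queries per point.

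The last claim follows from binary search. Makespans on the front are integers, since departure times can be rounded down. By Property I, every plan costs at least $N$ times the cost of a cheapest path from $I$ to $G$. This bound is attained within time $N(n+1)\Delta$, by using that path throughout and letting one plane make all $t-p$ returns. The least cost does not increase with the deadline, so binary search finds each deadline at which it drops.

### 3.1 Balancing and Halving

**Property III.** In an admissible allocation, replace $x_a,x_b$ by two vectors with the same sum that share a city. The result is admissible.

**Proof.** The set of cities used by $a$ or $b$ is unchanged, and the two planes are now linked. So their old components merge, if they were distinct, and all other components stay the same. Condition (1) is preserved. $\square$

The next property adapts the balancing lemmas for machine scheduling of Mnich and Wiese [MW15] and of Govzmann, Mnich and Omlor (see [JKZ24]). The additional point is that the exchanges respect (1). We write $x^+$ for the positive part of $x$.

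**Property IV.** Let an allocation have all loads at most an integer $T$. Its landings can be redistributed so that the loads stay at most $T$ and
$$|(x_a-x_b)^+|<n+\Delta\quad\text{for all planes }a,b.$$
An admissible allocation stays admissible.

**Proof.** Pad each load to exactly $T$ with landings in a dummy city of duration $1$. This city is ignored in (1) and in the displayed inequality.

Suppose $a,b$ violate the inequality. After cancelling their common landings, let $U$ and $V$ be the multisets left to $a$ and $b$, dummy landings included. They have the same total duration.

Set aside the dummy landings of $U$ and one copy of each real city in $U$. At least $\Delta$ landings remain. List $\Delta$ of them, with prefix sums of durations $0=\alpha_0<\dots<\alpha_\Delta$. List $V$ in any order, and let $\beta_r$ be its largest prefix sum not exceeding $\alpha_r$.

The $\Delta+1$ differences $\alpha_r-\beta_r$ lie in $\{0,\dots,\Delta-1\}$, so two are equal. This gives a nonempty part $U'$ of the listed landings and a part $V'$ of $V$ with equal durations. Exchange them.

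The loads do not change. Both planes now use every city of $U'$, because one copy was set aside. So Property III applies.

Regard multisets as vectors, including the dummy coordinate, and put $g=U'-V'$ and $g'=U-V-g$. These vectors have compatible signs in every coordinate, and both are positive on the cities of $U'$. The exchange therefore lowers the sum of squares of all entries by $2\,g\cdot g'>0$. Hence the process terminates. $\square$

The following is the two-row case of the halving method of Jansen and Rohwedder [JR18].

**Property V.** Let $D=(D_1,D_2)$ be a pair of positive integers. Consider a set of nonzero vectors $v\in\mathbb N^2$ with $v\le D$, each with a nonnegative weight. A lightest multiset of them with a given sum $\beta$ can be found in $O((D_1D_2)^2\log(2+|\beta|))$ operations.

**Proof.** Suppose $v_1,\dots,v_r$ sum to $\gamma$. A vertex of the polytope
$$\Bigl\{z\in[0,1]^r:\sum_j z_jv_j=\gamma/2\Bigr\}$$
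has at most two fractional entries. Rounding them to the nearest integer splits the multiset into two parts with sums in the box $\gamma/2\pm D$.

The optima for all targets in the box $\beta/2^j\pm2D$ are thus obtained by combining pairs of optima from the box $\beta/2^{j+1}\pm2D$. Each box has $O(D_1D_2)$ integer points. Once $2^j\ge|\beta|$, the targets are at most $2D+(1,1)$, and the usual knapsack recurrence handles them in $O((D_1D_2)^2)$ operations. Multiplicities are recovered by backtracking through the boxes. $\square$

Define
$$f(k,\ell)=\min\{c\cdot u:\ u\in\mathbb N^n,\ |u|=k,\ d\cdot u\le\ell\},$$
with $\min\emptyset=\infty$. Property V computes $f(k,\ell)$ in $O(\Delta^2\log(2+k\Delta))$ operations. To see this, use the vectors $(1,s)$ for $\min_i d_i\le s\le\Delta$, with weights $\min\{c_i:d_i\le s\}$, and the target $(k,\min(\ell,k\Delta))$.

### 3.2 Computing the Least Cost and Constructing the Plan

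**Proof of Proposition V.1.** For deadline $M$, we must compute $\Phi(T)$ with $T=\lfloor M/2\rfloor$. The algorithm has three steps.

*Step 1: reduce the instance.* Among cities of equal duration, keep only a cheapest one. Moving landings to it can only merge components, so admissibility is preserved. Now $n\le\Delta$.

By Property IV, some optimal admissible allocation has every $|x_a|$ in
$$K=\{k\in\mathbb N:\ k\ge1,\ |k-N/p|<2\Delta\}.$$
Let $k_0=\min K$. The *excess* of a plane is $|x_a|-k_0$, which lies in $[0,4\Delta)$. By Property II, this allocation consists of teams with at most $n+1$ planes. From here on, every plane must have load at most $T$ and a number of landings in $K$.

*Step 2: find the cheapest teams.* A *branch with label $i\ge1$* is a team whose root has one additional landing in $i$, intended for the edge to a parent. A branch with label $0$ is simply a team. Put $c_0=d_0=0$. Let $\chi_0=0$, and let $\chi_i=1$ for $i\ge1$. We compute two tables.

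- $F(i,q,e)$ is the least cost of a branch with label $i$, with $q$ planes and total excess $e$.
- $W(r,s,q,e)$ is the least cost of $r$ branches with nonzero labels, plus one further landing in each of their labels. The durations of the labels must sum to $s$, and the branches must have $q$ planes and excess $e$ in total.

We have $W(0,0,0,0)=0$, and all other entries with $r=0$ are infinite. Removing the last branch gives
$$W(r,s,q,e)=\min_{i\ge1,\ q'\ge1,\ e'}\Bigl[W(r-1,s-d_i,q-q',e-e')+c_i+F(i,q',e')\Bigr].$$

A root with $k$ landings and $r$ children has $k-r-\chi_i$ open patterns. Their cities are constrained only by the load that remains. Hence
$$F(i,q,e)=\min_{k\in K,\ r,\ s}\Bigl[c_i+f(k-r-\chi_i,\ T-s-d_i)+W(r,s,q-1,e-k+k_0)\Bigr],$$
where $k-r-\chi_i$ must be positive and odd. Entries with a negative argument are infinite.

We evaluate the tables by increasing $q$, with $F$ before $W$, over the ranges
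$$q\le n+1,\qquad r\le n,\qquad s\le n\Delta,\qquad e\le4\Delta(n+1).$$

*Step 3: assemble the fleet.* Apply Property V to the vectors $(q,e)$ with finite weight $F(0,q,e)$, and to the target $(p,\,N-pk_0)$.

Every solution is an admissible allocation, by Property II. The optimal allocation of Step 1 is among the candidates. So the result is $\Phi(T)$. Backtracking gives the teams and their vectors $u_a$, and the proof of Proposition I gives the routes.

**Complexity.** The table $W$ has $O(n^4\Delta^2)$ entries, each a minimum of $O(n^3\Delta)$ terms. The table $F$ costs less. We need $O(n\Delta^2)$ values of $f$. In Step 3, $D_1D_2=O(n^2\Delta)$. After the initial reduction, the total is
$$O\bigl(n^7\Delta^3+(n\Delta^4+n^4\Delta^2)\log(2t\Delta)\bigr).$$
Since $n\le\Delta$ at this point, the stated bound follows. $\square$

### 3.3 Adapting the Method to Large Durations and General Graphs

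**Proof of Proposition V.2.** We use the following case of [JOS26, Theorem 1], which builds on work of Koana and Kumabe. Let a rational polytope $P$ and a rational polyhedron $Q$ in $\mathbb R^m$ be given. Then one can find a nonnegative integer combination of integer points of $P$ that lies in $Q$, or report that none exists, in time $2^{2^{O(m)}}$ times a polynomial in the input length. Polynomial time for fixed $m$ was first proved in [GR20].

For $a=1,\dots,n+1$, take variables $z_a\in[0,1]$, $r_a\ge0$ and $u_a,y_a\in\mathbb R^n_{\ge0}$. Take also $w\in\mathbb R^n_{\ge0}$. Let $P$ be the polytope in dimension $O(n^2)$ defined by
$$|u_a|=2r_a+z_a,\qquad d\cdot(u_a+y_a)\le Tz_a,\qquad\sum_a y_a=2w.$$

An integer point describes a group of planes, namely those with $z_a=1$, with nonzero vectors $u_a+y_a$. Every team with at most $n+1$ planes and loads at most $T$ gives such a point, where $y_a$ counts the labels at $a$. Conversely, within each component of a group, the vectors $y_a$ sum to an even vector, and each $|u_a|$ is odd. So (1) holds for each group, and hence for any union of groups.

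Let $Q$ require $p$ planes, $N$ landings and cost at most $C$. These are linear conditions on the sum of the chosen points. Binary search on $C$ gives $\Phi(T)$. Applying the construction of Property II to each distinct group gives the plan. $\square$

**Proof of Proposition V.3.** Precompute the cores of Proposition IV and the finitely many round trips. Define $f^\circ$ as $f$, with round trips in place of cities. The least cost for an integer deadline $M$ is
$$\min\Bigl[C_0+p\,f^\circ\bigl((t-t_0)/p,\ M-M_0\bigr)\Bigr].$$
Here the minimum is over cores for which $t-t_0$ is a nonnegative multiple of $p$, and $C_0$ is the cost of the core. By Property V, each term takes $O(\log2t)$ operations. $\square$

We claim no useful bound on this precomputation or on the number of cores.

Unless P = NP, Proposition II rules out an extension of V.1 to non-symmetric cliques. Under the same assumption, the next result rules out time polynomial in $L$ alone for symmetric instances.

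**Proposition VI.** Deciding whether a plan meets a given deadline and budget is NP-hard for symmetric metric cliques with $p=1$ and $t\le n$.

**Proof.** Take a Subset Sum instance with positive integers $s_1,\dots,s_r$ and target $\sigma$. We may assume that $r$ is odd, by adding a number larger than $\sigma$. Let $S=1+\sigma+r\max_j s_j$.

For each $j$, create two cities with durations $S(r+1)^j$ and $S(r+1)^j+s_j$. Put $d_{ij}=\max(d_i,d_j)$, $c_i=2\Delta-d_i$ and $t=(r+1)/2$, so that $N=r$. Let
$$T=\sigma+S\sum_{j=1}^r(r+1)^j.$$

With one plane, every allocation is admissible. By Proposition I, makespan $2T$ and cost $2\Delta r-T$ can both be met if and only if some $r$ landings have load exactly $T$. Reading this equation modulo $S$ says that the selected numbers $s_j$ sum to $\sigma$. Reading the quotient in base $r+1$ says that each index $j$ is used exactly once. $\square$

## 4 Approximate Pareto Fronts

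A set of plans is an *$\alpha$-approximate front* if, for every plan, it contains one whose makespan and cost are each at most $\alpha$ times as large [PY00].

**Proposition VII.** Let $0<\varepsilon\le1$. One can compute:

1. in any network, a $(1+\varepsilon)(1+4p/N)$-approximate front, in time polynomial in $L$ and $1/\varepsilon$;
2. under (S), a $(1+\varepsilon)$-approximate front, in time polynomial in $L$ and $1/\varepsilon$;
3. in any network, a $(1+\varepsilon)$-approximate front, in time polynomial in $L$ for fixed $p$ and $\varepsilon$.

**Proof.** It is enough to obtain $1+O(\varepsilon)$ in place of $1+\varepsilon$. We try as deadlines all powers of $1+\varepsilon$ between $1$ and $2N(n+1)\Delta$. There are polynomially many of them, and this restriction loses a factor $1+\varepsilon$.

*Part 1.* A $(1+\varepsilon)$-approximate Pareto set of paths between two vertices, for two additive criteria, can be computed in time polynomial in $L$ and $1/\varepsilon$ [Han80, PY00]. Compute one for duration and cost between $I$ and $G$.

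For each pair of these paths and each deadline, find the cheapest shuttle plan using that pair. The feasible numbers of uses of the first path form an interval. The cost is affine in this number, so only the two ends need checking. Proposition III gives the guarantee.

Part 1 also settles Parts 2 and 3 when $4p/N\le\varepsilon$. We may therefore assume $N/p<4/\varepsilon$.

*Part 2.* Fix a deadline $2T$, and discard the cities with $d_i>T$. Put
$$\eta=\frac{\varepsilon}{n+N/p},\qquad\delta=\varepsilon\eta T,\qquad d_i'=\lceil d_i/\delta\rceil.$$
The rounded durations are $O(n/\varepsilon^2+1/\varepsilon^3)$. So Proposition V.1 finds, in polynomial time, a cheapest admissible allocation with rounded loads at most $(1+3\varepsilon)T/\delta$. Its true loads are at most $(1+3\varepsilon)T$. We show that it costs at most $\Phi(T)$.

Take an allocation attaining $\Phi(T)$, and call city $i$ *near* if $d_i\le\eta T$. While $x_{ai}\ge x_{bi}+2$ for some near city $i$, move one landing in $i$ from $a$ to $b$. Each move preserves the cost and, by Property III, admissibility. The sum of squares decreases, so the process stops.

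Each plane now has at most $N/p+n$ landings in near cities, and these cities satisfy $\delta d_i'\le2\eta T$. Its other landings have not moved, and their cities satisfy $\delta d_i'\le(1+\varepsilon)d_i$. Hence
$$\delta\,d'\cdot x_a\le2\varepsilon T+(1+\varepsilon)T.$$
This allocation is therefore feasible for the rounded problem.

*Part 3.* Here $t\le N<4p/\varepsilon$ is bounded. Order the flights of a plan by departure time. After each flight, record the latest destination of every plane and passenger. If a record repeats, the flights in between can be deleted. So it suffices to consider plans with at most $R=(n+2)^{p+t}$ flights.

For deadline $M$, round durations up to multiples of $\delta=\varepsilon M/R$, and start each flight as early as possible. By induction, the $j$-th flight lands at most $j\delta$ later than before. A makespan at most $M$ thus becomes at most $(1+\varepsilon)M$.

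A cheapest plan meeting this rounded deadline is a shortest path in a state graph whose arcs are flights. A state gives each plane and passenger a city and a ready time in $\delta\mathbb N\cap[0,(1+\varepsilon)M]$. There are at most $\bigl((n+2)(2R/\varepsilon+1)\bigr)^{p+t}$ states, which is polynomial for fixed $p$ and $\varepsilon$. $\square$

## 5 Conclusion and Perspectives

Under (S), MultiZenoTravel is exactly a problem of distributing $2t-p$ landings among the planes, subject to a parity condition. For integer data, this gives each point of the front in a number of operations polynomial in $n$, $\Delta$ and $\log t$, as well as a fully polynomial approximation scheme. Unless P = NP, neither result extends to non-symmetric metric cliques. General graphs still admit an approximation scheme for each fixed number of planes.

The algorithms have not been implemented, and we have not tried to minimize their exponents. Two questions remain open. Can the exact front of a general network be computed in pseudo-polynomial time for fixed $p$? What is the best approximation factor when $p$ is part of the input?
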